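# ON SHARP LOWER BOUNDS AND EXACT CONSTANTS FOR NONPARAMETRIC POSTERIOR RATES

Claude

*Autonomous unpublished manuscript*

## Summary

Lijoi, Prünster & Walker (2007) gave $\sqrt{(\log n)/n}$ as a lower bound for the prior concentration rate. Their bound concerns a sufficient condition for convergence, and it needs more than the absence of point masses. We correct it, and then bound the posterior distribution itself. Let $L_n$ be minus the logarithm of the integrated likelihood ratio. For any prior that charges densities of finite Kullback–Leibler divergence from the truth, the increments of $L_n$ bound the divergence of a posterior draw from below, with the best constant. For draws whose ratio to the truth is uniformly close to one, a finite-sample inequality determines this divergence from both sides. Under uniform consistency and regular growth of $L_n$, it gives an asymptotically exact formula for the Hellinger error. Finally, take any prior on positive continuous densities on a compact metric space. At prior-almost every true density for which $L_n$ is almost surely regularly varying with index $\gamma\in(0,1)$, the posterior concentrates on the Hellinger sphere of radius $\sqrt{\gamma L_n/n}$.

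*Key words:* Hellinger distance; Lower bounds; Marginal likelihood; Posterior distribution; Prior concentration; Rates of convergence.

## 1. Introduction

General theorems on posterior convergence give an upper bound that is the larger of two rates. One, $\phi_n$, measures the prior mass near the true density $f_0$. The other, $\eta_n$, comes from metric entropy, as in Ghosal, Ghosh & van der Vaart (2000) and Shen & Wasserman (2001), or from a summability condition, as in Walker, Lijoi & Prünster (2007). Lijoi, Prünster & Walker (2007), henceforth LPW, asked how small $\phi_n$ can be. Their Theorems 1 and 2 state that $\phi_n\ge C\sqrt{(\log n)/n}$ when the prior has no point masses, and they suggested that nonparametric posteriors therefore miss the parametric rate. A lower bound on $\phi_n$, however, only limits what the general theorems can deliver. The posterior may converge faster.

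Lower bounds for the posterior itself were developed by Castillo (2008); see also Hoffmann, Rousseau & Schmidt-Hieber (2015) and Ghosal & van der Vaart (2017). Castillo located certain posteriors in a ring around $f_0$ whose radii are known up to constants, and asked how the mass is distributed inside the ring. Exact constants are available in conjugate Gaussian models (Cox, 1993; Freedman, 1999). In finite-dimensional analytic models they follow, in expectation, from the equations of state of Watanabe (2010). For general priors, Haussler & Opper (1997) and Barron (1998) related the marginal likelihood to the cumulative risk of the predictive density. We know of no result that gives the exact distance from $f_0$ to a posterior draw for a general nonparametric prior.

We obtain such results by following the marginal likelihood as the sample size varies. Section 2 corrects the bound of LPW and gives a sharp lower bound for the posterior, in Kullback–Leibler divergence. It also shows that the two classes of priors studied by LPW cannot attain the parametric rate in that divergence at a positive $f_0$. The tools there are largely classical.

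Section 3 contains the main result, Theorem 2. It imposes no structure on the prior and applies to posterior draws that are uniformly close to $f_0$ in ratio. When the marginal likelihood varies regularly and the posterior is uniformly consistent, it replaces the maximum of two rates by an asymptotic identity. It also answers Castillo's question at almost every $f_0$ with regularly varying marginal likelihood, for priors on uniformly separable sets of bounded log-densities: the ring is a sphere with an explicit radius. Section 4 discusses the scope of these results, and the Appendix contains the proofs.

## 2. A lower bound for the posterior rate

### 2.1. Background and notation

Let $\mathbb F$ be the set of densities with respect to a $\sigma$-finite measure $\lambda$ on a Polish space. We give it the Hellinger distance, $h^2(f,g)=\int(\sqrt f-\sqrt g)^2\,d\lambda$, and use jointly measurable versions of the densities. The observations $X_1,X_2,\ldots$ are independent with density $f_0$. Their law is $F_0^\infty$, expectation is $E_0$, and $\mathscr F_n=\sigma(X_1,\ldots,X_n)$. For a prior $\Pi$, put

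$$
R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)},\qquad I_n=\int R_n\,d\Pi,\qquad L_n=-\log I_n .
$$

The posterior is $d\Pi_n=I_n^{-1}R_n\,d\Pi$. Write $K(f)=\int f_0\log(f_0/f)\,d\lambda$. We assume throughout that $\Pi(K<\infty)>0$, which makes $L_n$ integrable. We denote by $P_n$ the joint law of the observations and of a draw $f$ from $\Pi_n$, the draw being independent of later observations given $\mathscr F_n$.

LPW consider two notions of prior concentration. With $V(f)=\int f_0\log^2(f_0/f)\,d\lambda$ and $d_2(f)=\int f_0^2/f\,d\lambda-1$, these are

$$
\Pi(K\le\phi_n^2,\ V\le\phi_n^2)\ge e^{-Cn\phi_n^2}
\quad\text{and}\quad
\Pi(d_2<\beta_n)>(1+\beta_n)^{-Cn}, \tag{1}
$$

where in the second case $\phi_n^2$ is of the order of $\beta_n$. Both serve to prove that $L_n=O_P(n\phi_n^2)$. The exact concentration rate is therefore $\sqrt{L_n/n}$, and a lower bound on it applies to both notions.

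### 2.2. The concentration rate

The absence of point masses does not imply the bound of LPW.

**Example 1.** On $[0,1]$, let $\psi$ equal $1$ on the left half and $-1$ on the right half. Put $f_\theta=1+\theta\psi$ for $0\le\theta\le1/2$, so that $f_0=1$. Each of $K$, $V$ and $d_2$ is at most $4\theta^2$ at $f_\theta$. The prior $\Pi(\theta\le x)=\log2/\log(1/x)$ has no point masses, yet both conditions in (1) hold for large $n$ with $\phi_n^2=\beta_n=(\log\log n)/n$.

The difficulty lies in Lemma 2 of LPW. Its proof selects a set $A$ such that $F(A)=\int_Af\,d\lambda$ has a finite prior density at $F_0(A)$, and such a set need not exist. Making a condition of this kind explicit gives the following bound, in the spirit of Rissanen (1986).

**Proposition 1.** *Let $g_1,\ldots,g_d$ be bounded measurable functions and put $\Delta(f)=\max_j|\int g_j(f-f_0)\,d\lambda|$. Suppose that, for some $a,A>0$,*

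$$
\Pi(\Delta\le r)\le Ar^a\qquad\text{for all }r>0. \tag{2}
$$

*Then $L_n\ge(a/2)\log n-O_P(1)$.*

We call $\Pi$ *infinite-dimensional at $f_0$* if, for every $a$, condition (2) holds for some finite family of functions. In that case $L_n/\log n\to\infty$ in probability.

Two examples, at every $f_0$ that is positive almost everywhere on $[0,1]$, are the priors studied by LPW. The first is the Pólya tree on densities. The second is the exponential family $f\propto\exp(\sum_j\theta_je_j)$, where the $\theta_j$ are independent nondegenerate normal variables, the $e_j$ are bounded, orthonormal and orthogonal to constants, and the series converges uniformly almost surely. Both are checked in Appendix A.1.

### 2.3. The lower bound

The posterior rate is governed by the increments of $L_n$. Inequality (3) below is the resolvability bound of Barron (1998), applied with $\Pi_n$ as the prior.

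**Theorem 1.** *For all $n,m\ge1$ and $r>0$,*

$$
\Pi_n(K\le r)\le\exp\{mr-E_0(L_{n+m}-L_n\mid\mathscr F_n)\}. \tag{3}
$$

*If $y_n\to\infty$ and $F_0^\infty(L_{n+m_n}-L_n\ge y_n)\to1$, then for every $\epsilon\in(0,1)$, with probability tending to one,*

$$
\Pi_n\{K\le(1-\epsilon)y_n/m_n\}\le e^{-\epsilon y_n/2}.
$$

We say that $L_n$ has *slope* $\tau_n$ if $\tau_n$ is a deterministic sequence tending to infinity and, for every $\epsilon>0$ and all sufficiently small $|s|>0$,

$$
F_0^\infty\big(|L_{\lfloor(1+s)n\rfloor}-L_n-s\tau_n|>\epsilon|s|\tau_n\big)\to0 . \tag{4}
$$

Recall that a positive sequence $t_n$ is regularly varying with index $\gamma$ if $t_{\lfloor xn\rfloor}/t_n\to x^\gamma$ for every $x>0$. If $L_n/t_n\to1$ in probability for such a sequence, with $\gamma>0$, then the slope is $\gamma t_n$. If $L_n=c\log^2n+o_P(\log n)$ with $c>0$, the slope is $2c\log n$.

Under (4), Theorem 1 gives

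$$
\Pi_n\{nK\le(1-\epsilon)\tau_n\}\to0\qquad\text{in probability, for every }\epsilon>0. \tag{5}
$$

The constant in (5) cannot be improved.

**Example 2.** In the model of Example 1, take $\Pi(\theta\le x)=\exp(2^a-x^{-a})$ with $a>0$. Here $K(f_\theta)=-\frac12\log(1-\theta^2)$ and

$$
\log R_n(f_\theta)=-nK(f_\theta)+\operatorname{artanh}(\theta)\sum_{i\le n}\psi(X_i),
$$

where the sum is $O_P(\sqrt n)$. By Laplace's method, the posterior concentrates at $\theta_n=(a/n)^{1/(a+2)}$, the minimizer of $\theta^{-a}+n\theta^2/2$, and $L_n\sim n\theta_n^2(1/a+1/2)$. Thus $\gamma=a/(a+2)$, and a posterior draw satisfies $nK\sim n\theta_n^2/2\sim\tau_n$.

The suggestion of LPW about the parametric rate can be proved without (4).

**Proposition 2.** *If $\Pi$ is infinite-dimensional at $f_0$, then for every $M<\infty$,*

$$
\liminf_{n\to\infty}F_0^\infty\big\{\Pi_n(K\le M/n)\ge1/2\big\}=0 .
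$$

## 3. On the determination of the exact rate

Let $U_\delta=\{f:|f-f_0|\le\delta f_0\ \ \lambda\text{-a.e.}\}$. For $\delta\le1/2$ we have $K(f)=2h^2(f,f_0)\{1+O(\delta)\}$ on this set.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $k,n$ be positive integers such that $\sigma=\sqrt{k/n}-1$ satisfies $n^{-1/4}\le|\sigma|\le1/4$, and let $x\ge1$. Then, for every $\Pi$ and $f_0$, with $P_n$-probability at least $1-e^{-x}$, either $f\notin U_{\sigma^2}$ or*

$$
\sigma\{nK(f)-\log R_n(f)\}\ \ge\ L_k-L_n-C\sigma^2\,nK(f)-\frac{Cx}{\sigma^2}. \tag{6}
$$

For $k>n$, inequality (6) is a lower bound on $nK(f)-\log R_n(f)$. For $k<n$ it is an upper bound. The two bounds agree to first order when $L_n$ has a slope. Neither the dimension of the model nor its entropy appears.

The reason is that, near $f_0$, raising the densities to the power $1+\sigma$ and renormalizing has almost the same effect on $I_n$ as multiplying the sample size by $(1+\sigma)^2$. The first operation tilts the posterior, and the second is measured by $L_k-L_n$.

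Two devices in the proof come from spin glass theory. They are Poisson interpolation (Franz & Leone, 2003) and the derivation of concentration from differentiability of a free energy (see Panchenko, 2013).

### 3.1. A fixed true density

Call the posterior *uniformly consistent* if $\Pi_n(U_\delta)\to1$ in probability for every $\delta>0$. No rate is required. Let

$$
G_n(f)=\log\frac{d\Pi_n}{d\Pi}(f)=\log R_n(f)+L_n
$$

be the information gained about $f$.

**Corollary 1.** *Suppose that the posterior is uniformly consistent and that $L_n$ has slope $\tau_n$. Then, in $P_n$-probability,*

$$
\frac{2\tau_n+\log R_n(f)}{2n\,h^2(f,f_0)}\to1 . \tag{7}
$$

*In particular, if $L_n/t_n\to1$ in probability, with $t_n$ regularly varying of index $\gamma>0$, then*

$$
2n\,h^2(f,f_0)=\{1+o_P(1)\}\,\{(2\gamma-1)L_n+G_n(f)\}. \tag{8}
$$

Formula (8) is an exact counterpart of the bound $\max\{\phi_n,\eta_n\}$, with $L_n$ in place of $n\phi_n^2$ and $G_n$ in place of $n\eta_n^2$. Under the same assumptions, (5) and (8) show that $h(f,f_0)=O_P(\varepsilon_n)$ if and only if $\max\{L_n,G_n(f)\}=O_P(n\varepsilon_n^2)$.

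The closest earlier result is due to Watanabe (2010). For finite-dimensional analytic models with $L_n\sim c\log n$, he showed that $E_0\int(nK-\log R_n)\,d\Pi_n\to2c$. Formula (7) is a version of this relation for individual draws and for priors with no parametric structure.

### 3.2. Almost every true density

When $f_0$ is typical of the prior, the term $\log R_n(f)$ drops out, and uniform consistency follows from Doob's theorem. We assume that

(S) $\Pi$ is carried by a Borel set $\mathbb G$ of densities whose logarithms form a separable subset of $L_\infty(\lambda)$.

This holds for every prior on positive continuous densities on a compact metric space. It also holds for the exponential families of Section 2.2, and for Pólya trees whose log-densities converge uniformly along the levels of the tree.

**Theorem 3.** *Assume* (S), *and let $S\subset\mathbb G$ be a Borel set.*

(i) *Let $\gamma\in(0,1)$. Suppose that, for each $f_0\in S$, the sequence $L_n$ is $F_0^\infty$-almost surely eventually positive and regularly varying with index $\gamma$. Then, for $\Pi$-almost every $f_0\in S$ and every $\epsilon>0$,*

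$$
\Pi_n\left\{\left|\frac{h(f,f_0)}{\sqrt{L_n/n}}-\sqrt\gamma\right|>\epsilon\right\}\to0\qquad F_0^\infty\text{-almost surely}.
$$

(ii) *Suppose instead that $L_n$ has the same slope $\tau_n$ at each $f_0\in S$. Then, for every $\epsilon>0$,*

$$
\int_SE_0\,\Pi_n\big\{|nh^2(f,f_0)/\tau_n-1|>\epsilon\big\}\,\Pi(df_0)\to0 .
$$

Thus, if the exact concentration rate is almost surely asymptotic to $c(f_0)\,n^{-b}(\log n)^t$ with $0<b<1/2$, the posterior radius is $\sqrt{1-2b}$ times that rate at almost every such $f_0$. In terms of $K$, this is exactly twice the universal bound (5). Example 2 shows that the exceptional null set cannot be removed.

The proof uses the exchangeability of the truth and a posterior draw, known in statistical physics as the Nishimori identity. In Gaussian channels, related facts are the derivative formula of Guo, Shamai & Verdú (2005) and the overlap concentration of Barbier (2021), which is proved for a perturbed model.

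**Example 3.** Fix $\gamma\in(0,1)$ and $1<b<1/\gamma$. Split $[0,1]$ into intervals $J_j$ of lengths $p_j\propto j^{-b}$. Let $\psi_j$ equal $1$ and $-1$ on the two halves of $J_j$ and vanish elsewhere. Choose $a_j\in(0,1/2]$ with $p_ja_j^2\sim j^{-1/\gamma}$, and let $\Pi$ be the law of $1+\sum_ja_j\xi_j\psi_j$ for independent uniform signs $\xi_j$. Condition (S) holds because $a_j\to0$.

Appendix A.5 shows that $L_n\sim cn^\gamma$ almost surely at every $f_0$ of this form, where

$$
c=\int_0^\infty\mathcal I(y^{-1/\gamma})\,dy,\qquad \mathcal I(q)=E\log\frac2{1+e^{-2q+2\sqrt qZ}},\qquad Z\sim N(0,1).
$$

By Theorem 3 and symmetry, the posterior radius at every such $f_0$ is asymptotic to $\sqrt{c\gamma}\,n^{(\gamma-1)/2}$.

## 4. Discussion

LPW expected the concentration rate to dominate the posterior rate. Under (S) and regular variation with index in $(0,1)$, Theorem 3 confirms this at almost every $f_0$ and supplies the constant. At a fixed $f_0$, under the assumptions of (8), it dominates precisely when $G_n(f)=O_P(L_n)$.

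The right side of (8) can also be estimated without knowing $f_0$, provided that $\gamma<1$ is known. The term $G_n$ does not involve $f_0$. For $L_n$, take the logarithm of the marginal likelihood of the whole sample and subtract those of its two halves. The factors $f_0(X_i)$ cancel, and the result is $(2^{1-\gamma}-1)t_n\{1+o_P(1)\}$.

The results have limits. They relate the posterior to $L_n$, and do not evaluate $L_n$ from the prior masses of balls. The exact constants require a diverging slope, so they say nothing about constants in parametric problems. Theorem 1 and Proposition 2 concern $K$, and they pass to $h$ only where the two are comparable.

Some restriction such as (S) is also needed in Theorem 3. Take $a_j=1$ and $p_j\propto j^{-1/\gamma}$ in Example 3, so that one observation reveals a sign. Then $L_n$ is $\log2$ times the number of occupied intervals, while $h^2(f,f_0)$ is asymptotic to the total length of the unoccupied ones. The occupancy asymptotics in Gnedin, Hansen & Pitman (2007) give $nh^2/L_n\to\gamma/\log2$, which differs from $\gamma$.

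## 5. Appendix

**A.1. Proof of Proposition 1.** We may assume that $|g_j|\le1$. Let $D$ be the event that the sample mean of every $g_j$ is within $x/\sqrt n$ of $\int g_jf_0\,d\lambda$. Chebyshev's inequality gives $F_0^\infty(D^c)\le d/x^2$. By Hoeffding's inequality, the probability of $D$ under sampling from $f$ is at most $\exp\{-(\sqrt n\,\Delta(f)-x)_+^2/2\}$. Hence

$$
E_0(I_n1_D)\le\sum_{l\ge0}e^{-l^2/2}\,\Pi(\sqrt n\,\Delta\le x+l+1)=O(n^{-a/2}).
$$

Markov's inequality, with $x$ arbitrary, gives $I_n=O_P(n^{-a/2})$. ■

For a Pólya tree, use the indicators of the $2^k$ cells at level $k$. The vector of their masses has a continuous density on the open simplex, and the true vector lies in that simplex. So (2) holds with $a=2^k-1$.

For the exponential family, use the functions $e_i$ and $e_ie_j$ with $i,j\le d$, and condition on $(\theta_j)_{j>d}$. The map $(\theta_1,\ldots,\theta_d)\mapsto(\int e_if)_{i\le d}$ is injective, and its derivative is the covariance matrix of $e_1,\ldots,e_d$ under $f$. When $\Delta(f)$ is small, the determinant of this matrix is at least half of its positive value under $f_0$. So $\{\Delta\le r\}$ has Lebesgue measure $O(r^d)$, uniformly in the conditioning. The normal density is bounded, and (2) follows with $a=d$.

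**A.2. Proof of Theorem 1 and Proposition 2.**

*Proof of Theorem 1.* Put $B=\{K\le r\}$ and $Y=L_{n+m}-L_n$. If $\Pi_n(B)>0$, Jensen's inequality gives

$$
Y\le-\log\Pi_n(B)+\sum_{i=n+1}^{n+m}\int\log\frac{f_0(X_i)}{f(X_i)}\,\Pi_n(df\mid B).
$$

Taking the expectation given $\mathscr F_n$ proves (3).

Since $E_0(e^{-Y}\mid\mathscr F_n)\le1$ and $Y_-\le e^{-Y}$, for $y\geq 0$ we have

$$
E_0(Y\mid\mathscr F_n)\ge y\,F_0^\infty(Y\ge y\mid\mathscr F_n)-1 .
$$

With $m=m_n$ and $y=y_n$, the conditional probability tends to one in probability. The right side therefore exceeds $(1-\epsilon/2)y_n$ with probability tending to one, and (3) gives the second assertion. ■

We shall use the following decomposition three times. Let

$$
Y=\log\int_B\prod_{i=1}^kq_f(X_i)\,\Pi(df)
$$

for nonnegative functions $q_f$, and let $Y_{-i}$ be the same expression without the $i$th factor. Then $W_i=Y-Y_{-i}=\log\bar q_i(X_i)$, where $\bar q_i$ is an average of the $q_f$, $f\in B$, with weights not depending on $X_i$. When these variables are integrable,

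$$
Y-E_0Y=\sum_{i=1}^k\{E_0(W_i\mid\mathscr F_i)-E_0(W_i\mid\mathscr F_{i-1})\}, \tag{9}
$$

because $Y_{-i}$ does not involve $X_i$. The summands are martingale differences.

*Proof of Proposition 2.* Put $B_n=\{K\le M/n\}$, and suppose that $F_0^\infty\{\Pi_n(B_n)\ge1/2\}\ge p>0$ for all large $n$. For $k\le2n$, let $Y_{n,k}=\log\int_{B_n}R_k\,d\Pi$, which is integrable by Jensen's inequality.

Apply (9) with $q_f=f/f_0$. Convexity of $K$ gives $E_0(e^{W_i}-1-W_i)\le M/n$. Also $e^w-1-w\ge e^{-1}\min(w^2,|w|)$. Split $W_i$ according to whether $|W_i|\le1$, and bound the two resulting martingales in $L_2$ and $L_1$ respectively. This gives

$$
E_0|Y_{n,k}-E_0Y_{n,k}|\le C_M:=\sqrt{2eM}+4eM .
$$

Convexity of $K$ also gives $E_0Y_{n,2n}\ge E_0Y_{n,n}-M$.

On the event $\Pi_{2n}(B_{2n})\ge1/2$,

$$
Y_{2n,2n}\ge\log I_{2n}-\log2\ge Y_{n,2n}-\log2 .
$$

With probability at least $p/2$, this event occurs and both $Y_{2n,2n}$ and $Y_{n,2n}$ are within $4C_M/p$ of their means. Hence $E_0Y_{2n,2n}\ge E_0Y_{n,n}-C'$, with $C'$ independent of $n$. Along $n=2^j$ we obtain $L_n\le-Y_{n,n}\le C'j+O_P(1)$. This contradicts Proposition 1 for large $a$. ■

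**A.3. Proof of Theorem 2.** Put $\rho=1+\sigma$ and $\delta=\sigma^2$. Then $k=\rho^2n$ and $n^{-1/2}\le\delta\le1/16$. All constants in this subsection are absolute, and $\|\cdot\|$ is the norm of $L_2(F_0)$. For $f\in U_\delta$, define

$$
u_f=\frac f{f_0}-1,\qquad c_f=\int(1+u_f)^\rho\,dF_0,\qquad w_f=\frac{(1+u_f)^\rho}{c_f}-1 .
$$

Both $u_f$ and $w_f$ have mean zero under $F_0$ and are bounded in absolute value by $1/4$. Taylor expansion gives

$$
|w_f|\le C\delta,\qquad \|w_f-\rho u_f\|\le C\delta\|u_f\|. \tag{10}
$$

It also gives $K(f)=\frac12\|u_f\|^2\{1+O(\delta)\}$ and $\log c_f=\frac12\rho\sigma\|u_f\|^2+O(\delta\|u_f\|^2)$. Therefore

$$
\|u_f\|^2\le CK(f),\qquad |\log c_f-\sigma K(f)|\le C\delta\|u_f\|^2 . \tag{11}
$$

**Lemma 1.** *Let $B\subset U_\delta$ be a Borel set with $\Pi(B)>0$, on which $n\|u_f\|^2\le v$. Put*

$$
Y=\log\int_BR_k\,d\Pi,\qquad Y'=\log\int_BR_n^\rho\,c_f^{-n}\,d\Pi .
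$$

*Then $|E_0Y'-E_0Y|\le C\delta v$. Moreover, for $T\in\{Y,Y'\}$ and $|t|\le1$,*

$$
E_0e^{t(T-E_0T)}\le e^{Ct^2v}.
$$

*Proof.* Let $(X_i')$ be an independent copy of $(X_i)$. For integers $a,b\ge0$, set

$$
\ell(a,b)=E\log\int_B\prod_{i\le a}\{1+w_f(X_i)\}\prod_{i\le b}\{1+u_f(X_i')\}\,\Pi(df).
$$

Thus $E_0Y'=\ell(n,0)$ and $E_0Y=\ell(0,k)$. Let $\bar u$ and $\bar w$ be the averages of $u_f$ and $w_f$ under the random probability on $B$ whose $\Pi$-density is proportional to the integrand. They have mean zero under $F_0$, supremum norm $O(\delta)$ and squared norm $O(v/n)$. Consequently

$$
\Delta_1:=\ell(a+1,b)-\ell(a,b)=E\int\log(1+\bar w)\,dF_0=-\tfrac12E\|\bar w\|^2+O(\delta v/n),
$$

$$
\Delta_2:=\ell(a,b+1)-\ell(a,b)=E\int\log(1+\bar u)\,dF_0=-\tfrac12E\|\bar u\|^2+O(\delta v/n).
$$

By (10), $\|\bar w\|^2=\rho^2\|\bar u\|^2+O(\delta v/n)$. So, uniformly in $a$ and $b$, both differences are $O(v/n)$ and

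$$
|n\Delta_1-k\Delta_2|\le C\delta v .
$$

For $z\in[0,1]$, let $\Phi(z)=E\,\ell(N,N')$, where $N$ and $N'$ are independent Poisson variables with means $zn$ and $(1-z)k$. Since $\ell$ has bounded differences, termwise differentiation is valid and gives

$$
\Phi'(z)=E\{n\Delta_1(N,N')-k\Delta_2(N,N')\}.
$$

Hence $|\Phi(1)-\Phi(0)|\le C\delta v$. Moreover, both $|\Phi(1)-\ell(n,0)|$ and $|\Phi(0)-\ell(0,k)|$ are at most $C(v/n)\sqrt n\le C\delta v$. This proves the first assertion.

For the second, apply (9) with $q_f=1+u_f$ or $q_f=1+w_f$. We have $|W_i|\le1/2$, and the conditional mean of $W_i^2$ given the other observations is at most $Cv/n$. Each martingale difference is thus bounded by one and has conditional variance at most $Cv/n$. There are at most $2n$ of them. Apply $e^z\le1+z+z^2$, valid for $|z|\le1$, to each in turn. ■

Fix $B$ as in Lemma 1, and let $y>0$. Use the exponential bounds with $t=\pm\delta$, together with $Y\le-L_k$. With probability at least $1-2e^{-y}$,

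$$
Y'\le-L_k+C\delta v+2y/\delta .
$$

On the other hand,

$$
\int_B\exp\{\sigma\log R_n(f)-n\log c_f\}\,\Pi_n(df)=e^{Y'+L_n}.
$$

By Markov's inequality, the set of $f\in B$ where this exponent exceeds $Y'+L_n+y$ has posterior mass at most $e^{-y}$. Combine these two facts with (11). Outside an event of $P_n$-probability at most $3e^{-y}$, either $f\notin B$ or

$$
\sigma\{nK(f)-\log R_n(f)\}\ge L_k-L_n-C\delta v-3y/\delta . \tag{12}
$$

Now let $v_j=2^j\delta^{-2}$. Partition $U_\delta$ into

$$
B_0=\{n\|u_f\|^2\le v_0\},\qquad B_j=\{v_{j-1}<n\|u_f\|^2\le v_j\}\quad(j\ge1),
$$

discarding sets of prior mass zero. Apply (12) to $B_j$ with $v=v_j$ and $y=x+j+2$. The exceptional probabilities sum to less than $e^{-x}$. On $B_j$ we have

$$
(j+2)/\delta\le2\delta v_j,\qquad \delta v_j\le2\delta n\|u_f\|^2+1/\delta\le C\delta\,nK(f)+1/\delta .
$$

Since $x\geq1$, this proves (6). ■

**A.4. Proof of Corollary 1 and Theorem 3.**

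*Proof of Corollary 1.* Fix $\epsilon>0$ and a small $s>0$. Apply Theorem 2 with $k=\lfloor(1\pm s)n\rfloor$, for which $\sigma\to\sqrt{1\pm s}-1$. By (4), with probability tending to one,

$$
(L_k-L_n)/\sigma=2\tau_n\{1+O(\epsilon+s)\}
$$

for both signs. Divide (6) by $\sigma$ and use uniform consistency. With probability tending to one,

$$
|nK(f)-\log R_n(f)-2\tau_n|\le C(\epsilon+s)\tau_n+Cs\,nK(f)+O_P(1).
$$

By (5), $nK(f)\ge\tau_n/2$ with probability tending to one, and $\tau_n\to\infty$. Also $K(f)/\{2h^2(f,f_0)\}\to1$ in probability. Letting $s$ and $\epsilon$ tend to zero gives (7). For (8), substitute $\tau_n=\gamma L_n\{1+o_P(1)\}$ and $\log R_n=G_n-L_n$. ■

*Proof of Theorem 3.* Let $P$ be the law under which $g\sim\Pi$ and the observations are independent with density $g$. For each $n$, let $f$ be a draw from $\Pi_n$, independent of $g$ and of later observations given $\mathscr F_n$. Then $f$ and $g$ are conditionally independent and identically distributed given $\mathscr F_n$. Write $K(g,f)=\int g\log(g/f)\,d\lambda$ and

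$$
L_n(g)=\log\frac{\prod_{i\le n}g(X_i)}{\int\prod_{i\le n}q(X_i)\,\Pi(dq)} .
$$

When $g$ is the truth, $L_n=L_n(g)$ and $\log R_n(f)=L_n(f)-L_n(g)$.

We use two classical results. Doob's theorem states that $\Pi_n(A)\to1_A(g)$ almost surely for each Borel set $A$ (see Ghosal & van der Vaart, 2017, Section 6.2). Hunt's lemma states that, if $Z_n$ are uniformly bounded and tend to zero almost surely, then $E(Z_n\mid\mathscr G_n)\to0$ almost surely for any filtration $(\mathscr G_n)$ (Blackwell & Dubins, 1962).

Closed balls for the uniform distance between log-densities are Hellinger closed. By separability and Doob's theorem, almost surely on $\{g\in S\}$,

$$
\Pi_n\{f\in S:\|\log f-\log g\|_\infty\le\delta\}\to1\qquad\text{for every }\delta>0. \tag{13}
$$

*Part* (ii). By (13), Corollary 1 applies at almost every $g\in S$. Put

$$
A_n(g,f)=\frac{2\tau_n+L_n(f)-L_n(g)}{2nh^2(f,g)} .
$$

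Dominated convergence gives $P\{g\in S,\ |A_n(g,f)-1|>\epsilon\}\to0$. The same holds with $f$ and $g$ interchanged, and $P(g\in S,\ f\notin S)\to0$. Since $A_n(g,f)+A_n(f,g)=2\tau_n/\{nh^2(f,g)\}$, the assertion follows.

*Part* (i). Fix $s\in(0,1/5]$. Put $k_\pm=\lfloor(1\pm s)^2n\rfloor$ and $\sigma_\pm=\sqrt{k_\pm/n}-1$, so that $\sigma_\pm\to\pm s$. Let $N_n$ be the event that $L_n(g)<n^{\gamma/2}$ or that, for one of the two signs,

$$
\left|\frac{L_{k_\pm}(g)-L_n(g)}{\sigma_\pm}-2\gamma L_n(g)\right|>2sL_n(g).
$$

A regularly varying sequence of index $\gamma$ eventually exceeds $n^{\gamma/2}$ (Bingham, Goldie & Teugels, 1987, Chapter 1). Also, by Taylor's theorem,

$$
\left|\frac{(1\pm s)^{2\gamma}-1}{\pm s}-2\gamma\right|<2s .
$$

Hence, almost surely on $\{g\in S\}$, only finitely many $N_n$ occur.

Call $g$ *good at time $n$* if $g\in S$ and $P(N_n\mid g,\mathscr F_n)\le1/2$. This is a measurable property of $(g,X_1,\ldots,X_n)$, so it can be applied to $f$ as well. It implies $L_n(g)\ge n^{\gamma/2}$.

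Hunt's lemma, for the filtration $\sigma(g)\vee\mathscr F_n$, shows that almost surely on $\{g\in S\}$ the density $g$ is good at all large times. A second application, for $(\mathscr F_n)$, gives

$$
\Pi_n\{f\in S:f\text{ is not good at time }n\}\to0\qquad\text{almost surely}. \tag{14}
$$

Let $H_n(g,f)$ be the event that $g$ is good at time $n$, that $\|\log f-\log g\|_\infty\le s^2/4$, and that

$$
|nK(g,f)-L_n(f)+L_n(g)-2\gamma L_n(g)|>C_1s\{nK(g,f)+L_n(g)\}.
$$

Take $x=2\log n$ in Theorem 2. If $C_1$ is a large enough absolute constant and $n$ is large, then on $H_n(g,f)\cap N_n^c$ the conclusion of that theorem fails for $k_+$ or for $k_-$. Here we use $x/|\sigma_\pm|^3\le sn^{\gamma/2}\le sL_n(g)$. Thus

$$
P\{H_n(g,f)\cap N_n^c\}\le2n^{-2}.
$$

On $H_n(g,f)$, the conditional probability of $N_n^c$ given $(g,f,\mathscr F_n)$ is at least $1/2$. So $P\{H_n(g,f)\}\le4n^{-2}$, and by exchangeability $P\{H_n(f,g)\}\le4n^{-2}$. These bounds are summable. Therefore, almost surely,

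$$
\Pi_n\{f:H_n(g,f)\text{ or }H_n(f,g)\}\to0 . \tag{15}
$$

Put $a=L_n(g)$, $b=L_n(f)$ and $Q=2nh^2(f,g)$. By (13)–(15), almost surely on $\{g\in S\}$, the following hold with posterior probability tending to one. The numbers $a$ and $b$ are positive, both $nK(g,f)$ and $nK(f,g)$ equal $Q\{1+O(s^2)\}$, and

$$
Q=b-a+2\gamma a+O(s)(Q+a),\qquad Q=a-b+2\gamma b+O(s)(Q+b).
$$

For small $s$, adding these relations gives $Q=\gamma(a+b)+O(s)(a+b)$. Subtracting them gives $(1-\gamma)|a-b|=O(s)(a+b)$. Hence $Q=2\gamma a\{1+O(s)\}$, with a constant depending only on $\gamma$. Let $s\to0$ along a sequence and apply Fubini's theorem. ■

**A.5. Details for Example 3.** Let $\Lambda_j$ be the likelihood ratio, based on $n$ observations, for reversing the $j$th sign of $f_0$. Then

$$
L_n=\sum_j\log\frac2{1+\Lambda_j}.
$$

We have $E_0\Lambda_j=1$ and $(1+\Lambda_j)/2\ge\sqrt{\Lambda_j}$. So the mean of the $j$th term lies between $0$ and $\min(\log2,\,Cnp_ja_j^2)$.

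For $j=\lceil yn^\gamma\rceil$ and $q=y^{-1/\gamma}$, Lindeberg's theorem shows that $\log\Lambda_j$ converges in law to $N(-2q,4q)$, and its second moments are bounded. The mean of the $j$th term therefore tends to $\mathcal I(q)$. Dominated convergence gives $E_0L_n\sim cn^\gamma$, with $0<c<\infty$.

The posterior probability that the $j$th sign is wrong is $\Lambda_j/(1+\Lambda_j)\le\sqrt{\Lambda_j}$, and $E_0\sqrt{\Lambda_j}\le e^{-np_ja_j^2/2}$. Thus (9) gives

$$
\operatorname{var}(L_n)\le Cn\sum_jp_ja_j^2\,e^{-(n-1)p_ja_j^2/2}=O(n^\gamma).
$$

By the Borel–Cantelli lemma, $L_n/n^\gamma\to c$ almost surely along $n_i=\lfloor(1+s)^i\rfloor$, for each $s>0$.

Finally, $F_0^\infty(L_k<L_n-x)\le e^{-x}$ whenever $k\ge n$. Hence, almost surely, for large $i$ and all $n_i\le n\le n_{i+1}$,

$$
L_{n_i}-2\log n\le L_n\le L_{n_{i+1}}+2\log n .
$$

Letting $s\to0$ proves that $L_n\sim cn^\gamma$ almost surely. ■
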